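# The steady-state capacity of passive Kerr networks is exponential in the square root of the optical power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear optical neural networks are pursued because they may compute with little energy. However, it has not been known how much such a network can store at a given optical power when its size and architecture are free. Here we determine this capacity for classical, passive networks of Kerr resonators with bounded nonlinearity and a minimum loss rate, read out in the steady state. Let $P$ be the input power in units of the nonlinear threshold of one resonator. With at most $P$ input ports and a noise margin $1/P$, the number of inputs that can be given arbitrary binary labels is $\exp\Theta(\sqrt P)$. If the Kerr shifts are limited to a fixed, sufficiently large number of linewidths, it is $\exp\Theta(\log^2P)$. The upper bounds hold for any number of resonators and any linear couplings. The lower bounds are attained by idealized reciprocal circuits of ring resonators with a globally attracting steady state. In particular, storing arbitrary functions of $n$ bits with a margin of order $1/n$ takes power $\Theta(n^2)$. Self-Kerr networks that satisfy the convergence condition of the known error bound for Scattering Backpropagation need power $\exp\Omega(\sqrt n)$ for the same task.

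## I. Introduction

The case for optical neuromorphic hardware rests on energy. Linear operations on light are almost free, while nonlinear ones require intense fields and therefore power. Networks of driven Kerr resonators combine both kinds of operation in one device.

Training these networks has advanced quickly. Dal Cin, Marquardt and Wanjura [1] introduced Scattering Backpropagation, which approximates all gradients from two steady-state experiments. Related schemes and general conditions for physical gradients are given in Refs. [2,3]. Reference [1] finds that accuracy improves with the strength of the nonlinearity, and it suggests that larger networks can combine accurate gradients with nonlinear expressivity. In that model, all resonators share the power of the incident light. This raises a question that precedes any training method: how much expressivity can a given power buy, if resonators can be added at will?

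Earlier work does not answer it. Energy estimates for optical networks [4,5] and resource comparisons for Kerr reservoirs [6] concern particular architectures. Geometric limits [7,8] constrain the size of a device. Sparse activity is known to save energy in threshold circuits [9] and in bucket-brigade memories [10], but those models count active gates. In a passive optical network, the light that powers a gate must itself be steered there by other light, and the gates must be cascadable [11].

In this work we determine the capacity as a function of power, up to constants in the exponent. The main step is to show that only a bounded set of resonators can ever be bright, however large the network is. We then construct networks that meet the resulting bound. To our knowledge, neither an upper bound independent of size and architecture nor a matching construction was known.

## II. Setup

We consider $N$ modes $a\in\mathbb C^N$, an input $x\in\mathbb C^d$ and an output amplitude $y\in\mathbb C$, with

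$$
\dot a=-La-i\,\omega(a)\,a-\Pi x+\zeta,\qquad \omega_j(a)=\sum_\ell\chi_{j\ell}|a_\ell|^2,\qquad y=\Gamma x+\Sigma a. \tag{1}
$$

Products of vectors are taken entrywise. The $\omega_j$ are the *Kerr shifts*, and $\zeta$ is a constant stray drive. A *network* is any system of this form in which $\chi$ is real and symmetric and, for all $a$ and $x$,

$$
\sum_\ell|\chi_{j\ell}|\le1,\qquad \operatorname{Re}\langle a,La\rangle\ge\|a\|^2, \tag{2}
$$

$$
-2\operatorname{Re}\langle a,La+\Pi x\rangle\le\|x\|^2-|\Gamma x+\Sigma a|^2 . \tag{3}
$$

Condition (3) is passivity. Condition (2) fixes the units. If $\kappa$ is the minimum energy decay rate and $g$ bounds the total Kerr coefficient of a mode, then frequencies are measured in units of $\kappa/2$ and photon flux in units of $\kappa^2/4g$.

With $L=iH$, this class contains the self-Kerr, cross-Kerr and ring-resonator systems of Ref. [1]. Reciprocity is not assumed, and neither $N$ nor $\|L\|$ is bounded. The power $\|x\|^2$ includes all pumps. A fixed pump pattern spread over many ports counts as a single component of $x$.

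**Definition.** Let $\mathcal X\subset\mathbb C^d$ be finite. A network *stores* a labelling $f:\mathcal X\to\{\pm1\}$ with *margin* $\delta$ if

$$f(x)\operatorname{Re}y\ge\delta$$

for every $x\in\mathcal X$, every stray drive with $\|\zeta\|\le\delta$, and every corresponding steady state. It does so with *shift at most* $\nu$ if, in addition, each $x\in\mathcal X$ has a steady state at $\zeta=0$ with $\max_j|\omega_j|\le\nu$.

Steady states always exist (Methods). Requiring all of them to give the right label makes the answer independent of which one is reached.

The *capacity* $M(P)$ is the largest size of a set $\mathcal X\subset\mathbb C^d$, with $d\le P$ and $\|x\|^2\le P$, such that every labelling of $\mathcal X$ is stored by some network with margin $1/P$. The whole network may depend on the labelling. We define $M_\nu(P)$ in the same way, with shift at most $\nu$.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

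## III. Outline of the capacity law

**Theorem 1 (Capacity law).** There is a constant $\nu_0$ such that, for all large $P$ and all $\nu\ge\nu_0$,

$$
c\sqrt P\le\log M(P)\le C\sqrt P,\qquad c\log^2P\le\log M_\nu(P)\le C\nu\log^2P .
$$

The square root has a simple interpretation. A beam of amplitude $A$ stores energy of order $A^2/k$ in a resonator of linewidth $k$. Switching the beam requires a Kerr shift comparable to $k$, so the stored energy is of order $A$. The minimum loss then removes a flux of order $A$, which lowers the amplitude by a constant. A beam therefore survives about $A=\sqrt P$ binary decisions. The theorem shows that this estimate can be realized, and that feedback, interference and collective effects of weakly excited modes cannot improve its order.

Theorem 1 follows from two more detailed statements. For $P\ge1$ and $0<\delta\le1$, put $\Lambda=\log(4P/\delta)$. We distinguish three regimes for the allowed shift.

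| Regime | Allowed shift | Exponent $\Xi(P,\delta)$ |
|---|---|---|
| (i) unrestricted | $\nu=\infty$ | $\sqrt P+\Lambda^2$ |
| (ii) bounded | $1\le\nu<\infty$ | $\nu\Lambda^2$ |
| (iii) perturbative | $\nu=1/(4\lVert L^{-1}\rVert)$ | $\Lambda^2$ |

**Theorem 2 (Upper bound).** Let $\mathcal X\subset\mathbb C^d$ consist of inputs of power at most $P$. Fix one of the three regimes. If every labelling of $\mathcal X$ is stored in that regime with margin $\delta$, then

$$\log|\mathcal X|\le C\,[\log d+\Xi(P,\delta)].$$

**Theorem 3 (Constructions).** There is a constant $s_*$ such that the following holds for large $n$. Encode $\sigma\in\{\pm1\}^n$ as $x=(A_0,s_*\sigma_1,\dots,s_*\sigma_n)$, with a suitable pump amplitude $A_0$. There are reciprocal circuits of Kerr rings and ideal linear elements that store any function of $\sigma$ through the settings of $2^n$ phase shifters, with either of the following sets of resources:

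(a) power $O(n^2)$, margin $c/n$ and $O(2^n\log n)$ rings;

(b) power $2^{O(\sqrt n)}$, margin $2^{-O(\sqrt n)}$ and shift at most $\nu_0$.

In both cases, for each of these inputs and $\zeta=0$, all trajectories converge to a single steady state.

To obtain Theorem 1, apply Theorem 2 with $\delta=1/P$, Theorem 3(a) with $n=\lfloor c\sqrt P\rfloor$, and Theorem 3(b) with $n=\lfloor c\log^2P\rfloor$.

## IV. General formulation of the bound

Energy balance shows that one input can make only $O(P)$ modes bright. This does not limit the capacity, because different inputs may illuminate different modes. We need to bound the union of the bright sets over all inputs.

It is convenient to work with a class of approximate steady states. Define the seminorms

$$[a]_j=\Big(\sum_\ell|\chi_{j\ell}|\,|a_\ell|^2\Big)^{1/2},\qquad\text{so that}\qquad\sum_j[a]_j^2\le\|a\|^2 .$$

For a subspace $E\subset\mathbb C^N$, let $\mathcal S(E,p,\epsilon)$ be the set of vectors $a$ with $\|a\|^2\le p$ for which some $\omega\in\mathbb R^N$ satisfies

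$$
|\omega_j|\le\min\{\nu,[a]_j^2\}\quad\text{for all }j,\qquad \operatorname{dist}(La+i\omega a,\,E)\le\epsilon. \tag{4}
$$

Every steady state with $\zeta=0$, input power at most $P$ and shift at most $\nu$ belongs to $\mathcal S(\operatorname{Ran}\Pi,2P,0)$.

**Theorem 4 (Dark modes).** Fix a network and one of the three regimes. Let $d\ge1$, $\dim E\le d$, $p\ge1$ and $0<\eta\le1$. There is a set $K$ of at most $d\,e^{C\,\Xi(p,\eta)}$ modes such that every $a\in\mathcal S(E,p,\eta/16)$ satisfies

$$|a_j|\le\eta,\qquad [a]_j\le\eta\qquad\text{for all }j\notin K.$$

The same set $K$ serves all inputs and all branches, stable or not.

The proof, given in the Supplementary Information (SI), compares the network with linear ones. We keep the nonlinear forces on a set of modes as sources and replace the remaining Kerr terms by fictitious absorbers. Each absorber is matched self-consistently to the light that can reach it. This organizes the modes into shells whose sizes grow at most geometrically, although the network has no spatial structure. A shell containing little energy blocks most of the nonlinear influence on the modes beyond it.

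The self-consistent weights are modelled on Lewis weights [12,13]. The conclusion is related in spirit to determining modes of dissipative flows [14].

## V. Case studies

### A. Boolean functions

Suppose that all functions of $n$ bits are to be stored, using any fixed encoding into polynomially many ports and any inverse-polynomial margin. Theorem 2 with $|\mathcal X|=2^n$ gives $P=\Omega(n^2)$. Theorem 3(a) attains this order with margin $c/n$. Thus $M$ independent stored bits can be addressed with power $\Theta(\log^2M)$.

The construction is a tree in which the pump steers itself to the addressed leaf. Its basic element is a Kerr interferometer of the kind used for optical logic and amplification in Refs. [15,16]. The additional ingredient is a switch that redirects a beam of arbitrarily large amplitude while lowering that amplitude by only a constant.

These trees are easy to train. One presents each sample once and, if the output has the wrong sign, flips the phase shifter at the brightest leaf.

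### B. The perturbative regime of Scattering Backpropagation

The bound on the reciprocity error in Ref. [1] is a geometric series. In the operator norm, its convergence requires

$$2g\|H^{-1}\|\big(\|\partial_a\varphi\|+\|\partial_{a^*}\varphi\|\big)<1,$$

and the Frobenius version requires more. For the self-Kerr nonlinearity $\varphi_j=|a_j|^2a_j$, this condition reads $\|L^{-1}\|\max_j|\omega_j|<1/6$. Networks that satisfy it on all inputs therefore belong to regime (iii).

Their capacity is at most $\exp O(\log^2P)$, whatever their size. For the task of Sec. V A they need power $\exp\Omega(\sqrt n)$, whereas strongly nonlinear networks need only $O(n^2)$. Adding resonators cannot close this gap. This conclusion concerns the range of the known error bound, and it does not imply that the training method fails outside that range.

## VI. Experimental requirements

The upper bounds need only conditions (2) and (3). Additional linear loss, disorder and nonreciprocal couplings are all allowed. Pulsed operation, gain media, other nonlinearities and quantum fluctuations are outside the model.

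The constructions use rings with identical Kerr coefficients and intrinsic losses, and they need no isolators. They assume exact design values, no backscattering, and waveguides and couplers without excess loss or delay. Construction (a) also needs external linewidths up to order $n$ times the intrinsic one. The constants are large, so these circuits establish the scaling law and are not practical layouts. We do not prove matching lower bounds for regime (iii), or for the subclass of directly coupled self-Kerr resonators.

## VII. Conclusion

At fixed power and noise margin, the steady-state capacity of a passive Kerr network with a given number of inputs stays bounded as resonators are added. The limit nevertheless grows faster than any polynomial in the power, and its order in the exponent is reached by networks that stay dark except along one path. Bounded Kerr shifts give $\exp\Theta(\log^2P)$ labels, while unrestricted shifts give $\exp\Theta(\sqrt P)$. This difference quantifies what could be gained by training optical networks far into the nonlinear regime.

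## VIII. Methods

### A. Consequences of passivity

Let $Q=\operatorname{Re}\langle a,La\rangle\ge\|a\|^2$. Inserting $x=-\Pi^\dagger a$, then $x=0$, then $a=0$ in (3) gives

$$\|\Pi^\dagger a\|^2\le2Q,\qquad|\Sigma a|^2\le2Q,\qquad\|\Gamma\|\le1.$$

Suppose that $La+i\omega a+\Pi x=\zeta$ for some real vector $\omega$. Taking the real part of the inner product with $a$ gives $\sqrt Q\le\sqrt2\|x\|+\|\zeta\|$. Hence

$$
\|a\|\le\sqrt2\|x\|+\|\zeta\|,\qquad|y|\le3\|x\|+\sqrt2\|\zeta\|. \tag{5}
$$

In particular, $\|L^{-1}\|\le1$. The continuous map $a\mapsto(L+i\operatorname{diag}\omega(a))^{-1}(\zeta-\Pi x)$ has bounded range, so a steady state exists by Brouwer's theorem.

### B. From dark modes to capacity

We deduce Theorem 2 from Theorem 4. Put $p=6P$ and $\eta=c_0\delta p^{-3/2}$, where $c_0$ is a small absolute constant.

For each labelling, choose a network that stores it. Take the set $K$ of Theorem 4 for $E=\operatorname{Ran}\Pi$, and number its elements $1,\dots,k$. Let $\mathbb C^K$ denote the vectors supported on $K$, and define the linear map

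$$R:(x,\psi)\in\mathbb C^d\times\mathbb C^K\longmapsto(a_K,\ \Gamma x+\Sigma a),\qquad a=L^{-1}(\psi-\Pi x).$$

We call $(k,\chi_{KK},R)$ the *description* of the network. By (2) and (5), its matrix entries have modulus at most 3.

*Claim.* If two of these networks have the same $k$, and their matrices differ by at most $\eta^2/p$ in operator norm, then they store the same labelling.

Mark the second network by primes. In regime (iii), order the two so that $\nu\le\nu'$. Fix $x\in\mathcal X$ and a steady state $a$ of the first network with $\zeta=0$ and shift at most $\nu$. Let $\hat\omega$ equal $\omega(a)$ on $K$ and vanish elsewhere. Define

$$\psi=-i\hat\omega a,\qquad a'=L'^{-1}(\psi-\Pi'x),\qquad y'=\Gamma'x+\Sigma'a'.$$

By Theorem 4, the Kerr force outside $K$ in the first network has norm at most $\eta^2\sqrt p$. Also $\|(x,\psi)\|\le2p^{3/2}$. Equation (5) and the closeness of $R$ and $R'$ therefore give

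$$
\|a'_K-a_K\|+|y'-y|=O(\eta^2\sqrt p). \tag{6}
$$

Since $|\hat\omega_j|\le p$, it follows that

$$
\|L'a'+i\hat\omega a'+\Pi'x\|=\|\hat\omega\,(a'_K-a_K)\|=O(\eta^2p^{3/2}). \tag{7}
$$

By (5), $\|a'\|\le\sqrt{2P}+1\le\sqrt p$. Using (6), the darkness of $a$ outside $K$, and the closeness of the Kerr matrices, we obtain

$$
\hat\omega_j=\sum_{\ell\in K}\chi'_{j\ell}|a'_\ell|^2+O(\eta^2p)\qquad(j\in K). \tag{8}
$$

Thus clipping $\hat\omega$ so that it satisfies the first condition of (4) in the second network changes each entry by $O(\eta^2p)$. The residual in (7) remains $O(\eta^2p^{3/2})=O(c_0\delta\eta)$, which is at most $\eta/16$ for small $c_0$.

Theorem 4 now applies to $a'$ and shows that it too is dark outside $K$. Together with (8), this gives $|\omega'_j(a')-\hat\omega_j|=O(\eta^2p)$ for every $j$. By (7), $a'$ is then an exact steady state of the second network for a stray drive of norm at most $\delta$. Since $|y-y'|<2\delta$, the two labels of $x$ agree. This proves the claim.

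Let $m$ be the largest value of $k+d+1$. Rounding the entries of the descriptions to a grid of spacing $c\eta^2/(mp)$ shows that

$$2^{|\mathcal X|}\le(Cmp/\eta^2)^{Cm^2}.$$

By Theorem 4, $\log m\le\log d+C\,\Xi(P,\delta)$. Taking logarithms twice proves Theorem 2. ∎

---

# Supplementary Information

## Appendix A: Self-consistent absorbers

**Lemma A.1.** Let $K$ be a set of modes and let $E\supset\mathbb C^K$ have dimension at most $D$, where $D\ge1$. Let $\gamma:(0,1]\to(0,\infty)$ be continuous. There are weights $t_j\in(0,1]$, $j\notin K$, with $\sum t_j\le2D$, and a subspace $V$ of dimension at most $D$, with the following property.

Write $\gamma_j=\gamma(t_j)$. If $\omega$ is real, $\operatorname{dist}(La+i\omega a,E)\le\epsilon$ and $I\subset K^c$, then $\operatorname{dist}(a,V)\le\epsilon+\mathcal R/2$, where

$$
\mathcal R=\Big(\sum_{j\notin K}\gamma_j|a_j|^2\Big)^{1/2}+\Big(\sum_{j\in I}\frac{\omega_j^2|a_j|^2}{\gamma_j}\Big)^{1/2}+\sum_{j\notin K\cup I}\Big(\frac{t_j}{\gamma_j}\Big)^{1/2}|\omega_ja_j| .
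$$

*Proof.* For $t\in[1/N,1]^{K^c}$, let $F_t$ be the diagonal matrix with entries $\gamma(t_j)$ outside $K$ and zero on $K$. Set

$$V_t=(L+F_t)^{-1}E,\qquad U_t=F_t^{1/2}V_t .$$

The kernel of $F_t^{1/2}$ on $V_t$ is $\{v\in\mathbb C^K:Lv\in E\}$, which does not depend on $t$. Hence $U_t$ has constant dimension, and its orthogonal projector is continuous in $t$. The diagonal entries $\tau_j(t)$ of this projector lie in $[0,1]$ and sum to at most $D$.

By Brouwer's theorem there is a $t$ with $t_j=\max\{\tau_j(t),1/N\}$ for all $j\notin K$. Then $\sum t_j\le D+1\le2D$. Put $F=F_t$ and $V=V_t$. Every $v\in V$ satisfies

$$
\sqrt{\gamma_j}\,|v_j|\le\sqrt{t_j}\,\|F^{1/2}v\|\qquad(j\notin K). \tag{S1}
$$

Since $E\supset\mathbb C^K$, we may assume that $\omega$ vanishes on $K$. Write $La+i\omega a=e+\zeta$ with $e\in E$ and $\|\zeta\|\le\epsilon$. Let $v=(L+F)^{-1}e$, $r=a-v$ and $\beta=\|F^{1/2}v\|$. Then $Lr=Fv-i\omega a+\zeta$. Using $\operatorname{Re}\langle a,i\omega a\rangle=0$, we find

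$$
\|r\|^2\le\operatorname{Re}\langle r,Lr\rangle=\operatorname{Re}\langle a,Fv\rangle+\operatorname{Re}\langle v,i\omega a\rangle-\beta^2+\operatorname{Re}\langle r,\zeta\rangle .
$$

Apply the Cauchy–Schwarz inequality to the first term and to the part of the second term indexed by $I$. Apply (S1) to the rest of the second term. This gives

$$\|r\|^2\le\beta\mathcal R-\beta^2+\epsilon\|r\|\le\mathcal R^2/4+\epsilon\|r\|,$$

and hence $\|r\|\le\epsilon+\mathcal R/2$. ∎

## Appendix B: Approximation by a subspace

**Proposition B.1.** Let $p>0$, $\epsilon\le\sqrt p/4$, $d\ge1$ and $\dim E\le d$. There is a subspace $V$ of dimension at most $d\,e^{h(p)}$ such that every $a\in\mathcal S(E,p,\epsilon)$ has $\operatorname{dist}(a,V)\le\sqrt p/2$. In regimes (i), (ii) and (iii) one can take, respectively,

$$h(p)=C(1+\sqrt p),\qquad h(p)=C\nu\log(2+p),\qquad h(p)=0.$$

*Proof.* Note that (4) implies $\sum_j|\omega_j|\le p$.

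In regimes (i) and (ii) we construct sets $\emptyset=K_0\subset K_1\subset\cdots$. At step $k$ we apply Lemma A.1 to $K_k$ and $E+\mathbb C^{K_k}$, obtaining weights $t^{(k)}$ and a subspace $V_k$. None of these objects depends on $a$. We then take $V=V_0+\dots+V_{T-1}$. It suffices to show that each $a$ has $\mathcal R\le\sqrt p/2$ at some step $k<T$.

*Regime (i).* Let $\lambda=\sqrt p/4$, $\gamma(t)=\lambda\sqrt t$ and $T=\lceil16\sqrt p\rceil$. Define

$$K_k=\bigcup_{m<k}\{j\notin K_m:\ t^{(m)}_j>64^{\,m-k}\}.$$

These sets are nested. We may use $D_k=256^kd$ in the lemma, because by induction, for $k\ge1$,

$$d+|K_k|\le d+\sum_{m<k}2D_m64^{\,k-m}\le d+\tfrac23D_k\le D_k.$$

Thus $\dim V\le256^Td$.

Given $a$ and $\omega$, put

$$w_j=\max\{|a_j|^2,|\omega_j|\},\qquad W_k=\sum_{j\notin K_k}(t^{(k)}_j)^{1/6}w_j .$$

Fix $j$, and let $k'$ be the last index below $T$ with $j\notin K_{k'}$. Then $(t_j^{(m)})^{1/6}\le2^{m-k'}$ for $m\le k'$, and $j$ does not contribute to later $W_m$. Therefore

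$$\sum_{k<T}W_k\le2\sum_jw_j\le4p,$$

so $W_k\le\lambda$ for some $k<T$. At that step, with $I=\emptyset$,

$$
\mathcal R\le(\lambda W_k)^{1/2}+\lambda^{-1/2}\sum_{j\notin K_k}\big((t_j^{(k)})^{1/6}w_j\big)^{3/2}\le(\lambda W_k)^{1/2}+\lambda^{-1/2}W_k^{3/2}\le2\lambda .
$$

*Regime (ii).* Let $\vartheta=(4+4p)^{-4}$, $\gamma(t)=\min\{\nu,t/\sqrt\vartheta\}$ and $T=\lceil64\nu\rceil$. Define

$$K_{k+1}=K_k\cup\{j\notin K_k:t_j^{(k)}>\vartheta\}.$$

We may use $D_k=(3/\vartheta)^kd$, so $\dim V\le(3/\vartheta)^Td$.

The shells $K_{k+1}\setminus K_k$ are disjoint. Hence one of the first $T$ contains energy $W\le p/(64\nu)$. At that step take $I=\{j:\gamma_j=\nu\}$, which lies in the shell. Outside $K_{k+1}$ we have $\gamma_j\le\sqrt\vartheta$, and outside $K_k\cup I$ we have $t_j/\gamma_j=\sqrt\vartheta$. Therefore

$$\mathcal R\le2\sqrt{\nu W}+\vartheta^{1/4}(p^{1/2}+p^{3/2})\le\sqrt p/2 .$$

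*Regime (iii).* Take $V=L^{-1}E$. Then $\operatorname{dist}(a,V)\le\epsilon+\|L^{-1}\|\nu\sqrt p\le\sqrt p/2$. ∎

## Appendix C: Proof of the dark-mode theorem

We first show that the remainder left by Proposition B.1 is again an approximate steady state.

Let $V$ be the subspace of that proposition, $D$ its dimension, and $\rho_j$ the diagonal entries of its orthogonal projector. For $0<\theta<1$, set

$$\tilde K=\Big\{j:\rho_j+\sum_\ell|\chi_{j\ell}|\rho_\ell>\theta^2\Big\},\qquad\tilde E=E+LV+\mathbb C^{\tilde K}.$$

Then $|\tilde K|\le2D/\theta^2$.

For $a\in\mathcal S(E,p,\epsilon)$, write $a=v+r$, where $v$ is the orthogonal projection onto $V$. We have $\|r\|\le\sqrt p/2$ and $|v_\ell|^2\le p\rho_\ell$. In particular,

$$
|v_j|\le\theta\sqrt p,\qquad[v]_j\le\theta\sqrt p\qquad(j\notin\tilde K). \tag{S2}
$$

Obtain $\tilde\omega_j$ by clipping $\omega_j$ to modulus at most $[r]_j^2$. Then

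$$|\omega_j-\tilde\omega_j|\le\big([a]_j^2-[r]_j^2\big)_+\le2[a]_j[v]_j .$$

By (S2), the part of $\omega a-\tilde\omega r=\omega v+(\omega-\tilde\omega)r$ outside $\tilde K$ has norm at most $2\theta p^{3/2}$. Its part on $\tilde K$ belongs to $\tilde E$, as does $Lv$. Consequently,

$$
r\in\mathcal S\big(\tilde E,\ p/4,\ \epsilon+2\theta p^{3/2}\big). \tag{S3}
$$

Now start from $\epsilon=\eta/16$ and fix $\theta=\eta/(40p^{3/2})$. Apply (S3) successively with energies $p_i=4^{-i}p$, for $0\le i<J=\lceil\log_2(2\sqrt p/\eta)\rceil$. The accumulated residual never exceeds

$$\eta/16+\tfrac{16}{7}\theta p^{3/2}\le\eta/8\le\sqrt{p_i}/4,$$

so Proposition B.1 applies at every step.

Let $K$ be the union of the $J$ sets $\tilde K$. The last remainder has norm at most $\eta/2$. For $j\notin K$, (S2) and the triangle inequality therefore bound both $|a_j|$ and $[a]_j$ by $2\theta\sqrt p+\eta/2\le\eta$.

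Step $i$ multiplies the bound on $\dim E$ by at most $4\theta^{-2}e^{h(p_i)}$, and the final subspace contains $\mathbb C^K$. Hence

$$|K|\le d\,\exp\Big(J\log(4/\theta^2)+\sum_{i<J}h(p_i)\Big).$$

Both $J$ and $\log(4/\theta^2)$ are $O(\log(4p/\eta))$, and $\sum_i\sqrt{p_i}\le2\sqrt p$. This proves Theorem 4 in all three regimes. ∎

## Appendix D: Ring circuits and amplifiers

Each ring has a forward mode $a$ and a backward mode $b$, with the Kerr interaction of the ring example in Ref. [1]. A ring of *scale* $s\ge1$, with incoming wave $u$ and outgoing wave $u'$, obeys

$$
\dot a=-(1+qs)a-\tfrac i3(|a|^2+2|b|^2)a-\sqrt{2qs}\,u+\zeta,\qquad u'=u+\sqrt{2qs}\,a .
$$

The constant $q\ge100$ is fixed below. The mode $b$ obeys the corresponding equation for backward waves. Each ring satisfies the flux balance

$$
\tfrac{d}{dt}|a|^2=|u|^2-|u'|^2-2|a|^2+2\operatorname{Re}(\bar a\zeta). \tag{S4}
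$$

We join rings by beam splitters, phase shifters and attenuators, so that the forward connections form no cycle. Summing (S4) and its backward counterpart shows that any such circuit satisfies (2) and (3). We use three further facts, for a total stray drive of norm at most $\delta\le1$.

**Backward light.** There is no backward input, and no term transfers energy between the two directions. Thus $\|b\|\le\delta$ in every steady state, and $b(t)\to0$ if $\zeta=0$.

**Flux bound.** In a steady state, the forward flux leaving any subcircuit exceeds the flux entering it by at most $\delta^2/2$. This follows from (S4).

**Operating range.** Put $u=s\tilde u$ and $a=\sqrt s\,\tilde a$. The steady-state equation becomes

$$
\big(q+s^{-1}+i\mu+\tfrac i3|\tilde a|^2\big)\tilde a=-\sqrt{2q}\,\tilde u+s^{-3/2}\zeta,\qquad\mu=\frac{2|b|^2}{3s}\le\delta^2. \tag{S5}
$$

Call the ring *in range* if $|\tilde u|\le30$. Then $|\tilde a|^2\le2000/q\le20$. On this disc the cubic term has Lipschitz constant $20<q$. So the solution of (S5) is unique and depends smoothly on $\tilde u$, $s^{-1}$, $\mu$ and $s^{-3/2}\zeta$, with bounded derivatives.

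Suppose now that $\zeta=0$ and that the input of a ring converges to a value in range. The damping brings $\tilde a(t)$ into the same disc, where the dynamics is contracting, so $\tilde a(t)$ converges. By induction along the circuit, *a steady state at $\zeta=0$ with all rings in range attracts every trajectory*.

The *nominal* value of a beam is its design value. A beam $u$ with nominal value $u_0\ne0$ has *error* $|u/u_0-1|$. Since the equations are invariant under a common phase rotation, errors may be measured relative to any common reference phase.

**Lemma D.1 (Amplifier).** There are constants $s_{\min}\ge1$ and $\epsilon_0>0$ such that, for each $s\ge s_{\min}$, a circuit with a fixed number of rings of scale $s$ has the following properties.

1. For $\sigma=\pm1$, it maps a nominal signal $\sigma s$ and pump $32s$ to a signal $\sigma G_ss$ and a *residue* independent of $\sigma$. The gain $G_s\in[31,33]$ is continuous in $s$. The flux lost is $O(s)$.
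2. Let the signal error $\epsilon$, the pump error $\alpha$ and $\delta$ all be at most $\epsilon_0$. Then the outgoing signal has error at most $\epsilon/8+C(\alpha+\delta)$. The residue amplitude and the lost flux each differ from their nominal values by $O(s(\epsilon+\alpha+\delta))$.
3. All rings are in range whenever the signal and pump have moduli at most $3s$ and $33s$.

*Proof.* Write the signal as $sz$ and the pump as $sw$. Form the beams $s(w\pm z)/\sqrt2$, pass each through $m$ rings, and recombine them. Take $m$ even and $q^2=4m/(3\beta)$, where $\beta=\pi/64$. Property 3 follows from the flux bound, since $36/\sqrt2<26$.

First set $s^{-1}=\mu=\zeta=0$ in (S5). Each ring then multiplies its input by

$$-\exp\big[-2i\arctan(|\tilde a|^2/3q)\big],\qquad|\tilde a|^2=\frac{2|\tilde u|^2}{q}\big(1+O(q^{-4})\big).$$

As $m\to\infty$, each arm converges to the map $\tilde u\mapsto\tilde u\,e^{-i\beta|\tilde u|^2}$, together with its first derivatives. The scaled outputs converge to

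$$Z=e^{-i\phi_0}(z\cos\phi_1-iw\sin\phi_1),\qquad W=e^{-i\phi_0}(w\cos\phi_1-iz\sin\phi_1),$$

where $\phi_0=\beta(|w|^2+|z|^2)/2$ and $\phi_1=\beta\operatorname{Re}(\bar wz)$.

At $(z,w)=(\pm1,32)$ we have $\phi_1=\pm\pi/2$ and $|Z|=32$. A variation of $z$ there gives

$$|dZ|\le|d\phi_1|+32|d\phi_0|\le\pi|dz|.$$

Relative signal errors are thus multiplied by at most $\pi/32<1/8$. Fix $m$ large, then $s_{\min}$ large and $\epsilon_0$ small, so that the factor $1/8$ and the bounds on the gain persist.

Changing the sign of $z$ exchanges the identical arms. The nominal $Z$ is therefore exactly odd in $\sigma$ and the nominal $W$ exactly even. A phase shifter makes the gain positive.

By (S4), the flux lost in a ring is $2s|\tilde a|^2-2\sqrt s\operatorname{Re}(\bar{\tilde a}\zeta)$. The remaining estimates follow from the smooth dependence in (S5). ∎

Put $s_*=33s_{\min}$. A *bit* is a beam of nominal amplitude $\pm s_*$. A *buffer* is an amplifier of scale $s_*$ whose output signal is split and attenuated into two bits.

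## Appendix E: A switch with constant amplitude loss

For a strong *supply* beam $u$ of nominal amplitude $A$, define the *flux error* $\alpha=\big||u|^2/A^2-1\big|$. We use the phase of the supply as the reference. Every beam tapped from it then has error at most $\alpha$.

**Lemma E.1 (Switch).** There is a constant $C_1$ such that, for all large $A$, a circuit of $O(\log A)$ rings does the following. Given a supply $A$ and a control bit, it nominally sends amplitude $A-C_1$ to one of two outputs, selected by the bit, and no light to the other.

Let the bit have error $\epsilon$, and suppose that

$$e:=\alpha+\delta+\epsilon A^{-1/2}\le1/A .$$

Then all rings are in range, the unselected output has amplitude $O(1)$, and the selected output has phase error $O(e)$ and flux error

$$
\alpha'\le\alpha+Ce/A. \tag{S6}
$$

*Proof.* By continuity of $G_s$, we can choose scales downwards such that

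$$G_{s_r}s_r=A/\sqrt2,\qquad G_{s_i}s_i=s_{i+1},\qquad s_{\min}\le s_1<s_* .$$

Then $r=O(\log A)$, $s_i\le31^{i-r}s_r$ and $8^{-r}\le33^{-r/2}=O(A^{-1/2})$.

Attenuate the control bit to $\sigma s_1$ and pass it through amplifiers of scales $s_1,\dots,s_r$. Their pumps require flux $\sum_i(32s_i)^2<0.54A^2$, which we tap from the supply. The final signal is $\sigma A/\sqrt2$.

The residues and the unused supply are nominally independent of $\sigma$. A fixed unitary therefore combines them into one beam of positive amplitude. The rings lose flux $O(\sum_is_i)=O(A)$, so this amplitude is $A/\sqrt2+O(1)$. Attenuate both this beam and the signal to modulus $(A-C_1)/\sqrt2$, and interfere them on a balanced beam splitter. This gives the nominal operation.

For the errors, put $e_i=8^{-i}\epsilon+\alpha+\delta$. By Lemma D.1, the signals entering and leaving amplifier $i$ have error $O(e_i)$. Moreover,

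$$\sum_is_ie_i=O(Ae).$$

Thus the final signal, and the vector of all beams entering the combiner, deviate from their nominal values by $O(Ae)$ in norm. This proves the statements about the phase, the unselected output and the operating range.

To prove (S6), we use flux balance. The lost flux deviates from its nominal value in three ways:

- The ring losses change by $O(\sum_is_ie_i)=O(Ae)$.
- The two final attenuators remove a fraction $O(1/A)$ of fluxes that change by $O(A^2e)$.
- The nominally dark ports carry flux $O(A^2e^2)=O(Ae)$.

The flux supplied by the attenuated control bit changes by $O(\epsilon)=O(Ae)$. The flux of the selected output therefore differs from $(A-C_1)^2$ by at most $A^2\alpha+O(Ae)$. Dividing by $(A-C_1)^2$ gives (S6). ∎

## Appendix F: A tree with quadratic power

We prove Theorem 3(a).

**Construction.** Take a binary tree of depth $n$. A node at level $k<n$ receives the address bits $\sigma_{k+1},\dots,\sigma_n$ and, when selected, a supply of nominal amplitude $A_k$. It contains three parts:

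- a switch, controlled by $\sigma_{k+1}$, that passes the supply to one child;
- one buffer for each remaining address bit, which sends that bit to both children;
- a return amplifier of scale $s_*$.

All pumps are tapped from the node's own supply.

A leaf attenuates its supply to $\sqrt2s_*$, multiplies it by the stored sign with a phase shifter, and sends it to its parent on a separate waveguide. A node combines the returns of its children on a balanced beam splitter, which yields a bit. It amplifies this bit, attenuates it to $\pm\sqrt2s_*$ and passes it upwards. The return of the root is $y$. The circuit is acyclic.

The buffers and the return amplifier of a node use flux $O(n)$. As long as $A_k\ge n$, this tap and the switch together lower the amplitude by at most a constant $C_2$. We choose $A_0=(C_2+1)n$, so that $A_k\ge n$ at all levels. The power is $O(n^2)$, and the number of rings is

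$$\sum_{k<n}2^k\,O(n-k+\log n)=O(2^n\log n).$$

Now consider any steady state with $\|\zeta\|\le\delta=c/n$.

**The selected path.** Let $\alpha_k$ be the flux error of the supply at level $k$. Let $\epsilon_k$ be the largest error of an address bit there, relative to the phase of that supply. Lemmas D.1 and E.1 give, for large $n$,

$$
\alpha_{k+1}\le\alpha_k+\frac Cn(\alpha_k+\epsilon_k+\delta),\qquad\epsilon_{k+1}\le\frac{\epsilon_k}4+C(\alpha_k+\delta).
$$

The second inequality includes the change of reference phase, in which $\epsilon_k$ enters only with a coefficient $O(n^{-1/2})$.

Initially $\alpha_0=\epsilon_0=0$. Put $\xi_k=\delta+\max_{j\le k}\alpha_j$. The second inequality gives $\epsilon_k\le C\xi_k$, and the first then gives $\xi_{k+1}\le(1+C/n)\xi_k$. All these errors are therefore $O(\delta)$. For small enough $c$, this also verifies the hypothesis $e\le1/A$ at each step of the induction.

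**The unselected subtrees.** Each subtree branching off the selected path receives total flux $O(n)$. By the flux bound, every supply inside it has amplitude $O(\sqrt n)$. All its pumps and leaf returns are therefore $O(n^{-1/2})$ times their design values.

By the flux bound again, an amplifier of scale $s_*$ in such a subtree increases the signal amplitude by at most $O(n^{-1/2})$. This has three consequences:

- Address beams are attenuated by a factor of at least 31 at each level, so they stay below $2s_*$.
- Merging and attenuation multiply the largest return amplitude by at most $2/31$, so all returns stay $O(n^{-1/2})$.
- Inside a switch, the signal entering amplifier $i$ is at most $2s_1+O(n^{-1/2})s_i\le3s_i$.

Hence all rings in these subtrees are in range.

**The output.** Let $\varrho_k$ be the error of the return beam at level $k$ of the selected path. Then $\varrho_n=O(\delta)$ and

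$$\varrho_k\le\varrho_{k+1}/8+O(n^{-1/2}).$$

Thus $y=\sqrt2s_*f(\sigma)\,(1+O(n^{-1/2}))$, and $f(\sigma)\operatorname{Re}y\ge1$. All rings are in range, so Appendix D gives global attraction at $\zeta=0$. ∎

## Appendix G: A tree with bounded Kerr shifts

We prove Theorem 3(b), using only rings of scale $s_*$. When these are in range and $\zeta=0$, all shifts are at most $\nu_0=20s_*$.

**A product gate.** From bits $\sigma,\tau$ and a beam tapped from the supply, form the amplitude $s_*(1+\sigma+\tau)/\sqrt3$. Pass it through one ring and write the nominal output as $\Phi(1+\sigma+\tau)$. The function $\Phi$ is odd, so

$$\Phi(1+\sigma+\tau)=\Phi_0+\Phi_1(\sigma+\tau)+\Phi_2\sigma\tau,\qquad4\Phi_2=\Phi(3)-3\Phi(1).$$

The transmission $1-2q/(q+s_*^{-1}+i|\tilde a|^2/3)$ is an injective function of $|\tilde a|^2$. By (S5), different input intensities give different values of $|\tilde a|^2$. Hence $\Phi_2\ne0$.

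Interference with further copies of the two bits and of the constant beam cancels the first two terms. Combining a bounded number of such circuits gives the bit $\sigma\tau$. We append a bounded number of buffers, enough to make the output error at most

$$\tfrac12(\text{largest input error})+C(\alpha+\delta)$$

whenever these quantities are below a small constant.

It follows that any circuit of $S$ product gates and buffers needs pump flux $O(S)$. If its inputs have a sufficiently small error $\epsilon$, all gate outputs have error at most $\epsilon/2+C(\alpha+\delta)$, regardless of the depth.

**Construction.** Let $h=\lceil\sqrt n\rceil$ and $B=2^h$. Pad the address to $h^2$ bits with constant bits tapped from the pump. Use a tree of depth $h$ and degree $B$, with nominal supplies

$$A_k^2=s_*^2\,C_3^{\,h-k}B^4,$$

where $C_3$ is a large integer constant.

A node at level $k$ computes the $B$ products of subsets of its next $h$ address bits. It makes $m_k=C_3^{\,h-k-1}B^3$ copies of each product and adds these copies coherently. A Walsh–Hadamard transform of the resulting $B$ beams sends amplitude $s_*\sqrt{Bm_k}=A_{k+1}$ to the addressed child and zero to the others. The remaining address bits are copied to all children.

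A leaf returns amplitude $s_*\sqrt B$ multiplied by its stored sign. A node combines the returns of its $B$ children with equal weights $B^{-1/2}$, which yields a bit. It makes $B$ copies of this bit and adds them coherently to form its own return.

A node has $O(Bm_k+nB)=O(A_{k+1}^2)$ gates, so its supply suffices if $C_3$ is large enough. The input power is $2^{O(h)}$.

**Errors.** The selected child's supply is a coherent sum of bits. Along the selected path, the quantity $\alpha_k+\epsilon_k+\delta$ therefore grows by at most a constant factor per level. Taking $\delta=2^{-Ch}$ with $C$ large keeps it below $1/A_0$.

The unselected children of a node on the path then receive, in total, supply flux $O(1)$ and address flux $O(nB)$. By the flux bound, the supplies at any one level of their subtrees carry total flux $O(nB)$. The return circuits and leaves tap a fraction $O(B^{-3})$ of this flux. Hence the total flux returned by these children is at most

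$$O(hnB^{-2})+\delta^2=o(1).$$

The return errors on the selected path consequently satisfy $\varrho_k\le\varrho_{k+1}/2+o(1)$. Thus $y=s_*\sqrt B\,f(\sigma)(1+o(1))$.

Finally, each gate in an unselected subtree receives pump flux $o(1)$. If its inputs have amplitude at most $2s_*$, the flux bound keeps every beam inside it below $3s_*$, and its last attenuator brings the outputs below $2s_*$. By induction, all rings are in range. This gives the bound on the shifts and global attraction at $\zeta=0$. ∎
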